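# Tidal braking in event-triggered flocks of Lagrangian systems with generic periodic inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free flocking laws for Lagrangian agents damp only velocity differences. We ask whether the resulting flock keeps moving. We study the event-triggered law of Aranda-Escolástico, Colombo and Guinaldo, with common gains, a capped threshold and an analytic confining potential. For generic periodic inertia matrices with a prescribed set of cyclic coordinates, we prove that the velocities tend to zero exactly when the conserved momentum vanishes. Without cyclic coordinates, they always do. A flock that slows to rest either has finite path length, or its speed is of exact order $t^{-1/4}$ or $t^{-1/2}$, according to whether the limiting Hessian of the potential is nonsingular or singular. A two-agent example with continuous communication gives the exact constant.

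**Index Terms.** Flocking, Lagrangian systems, event-triggered control, decay rates.

## I. Introduction

A flock is expected to travel. The rules of cohesion, separation and alignment [2] do not require this, since a group at rest satisfies all three. For point masses the omission is harmless: potential-based laws [3] conserve momentum, so the final velocity is the initial velocity of the centre of mass [4].

For Lagrangian agents, the final motion has been determined for controllers that use adaptive compensation [5], follow a leader [6], or damp absolute velocities [7]. The event-triggered law of [1] does none of these things, and it needs no inertial parameters. Its analysis concerns velocity differences, and leaves the common velocity undetermined. Related work on Riemannian manifolds [8], [9] studies alignment under couplings built from the metric.

In this paper we determine the common velocity and its rate of decay. When inertia depends on position, neighbouring agents need different forces to follow the same acceleration. The mismatch acts like a tide: it deforms the formation, and the alignment term dissipates the work done.

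Heuristically, at speed $r$ the tide has size $r^2$ and frequency $r$. A free mode of the formation responds with velocity $r^2$, and an elastic mode with velocity $r^3$. The energy $r^2$ is thus lost at rate $r^4$ or $r^6$, which suggests $r\asymp t^{-1/2}$ or $r\asymp t^{-1/4}$.

Our main contribution is a global proof of this picture for periodic inertia, analytic confining potentials and the capped trigger of Section II. We introduce a rank condition on the inertia alone and prove that it is generic (Theorem 1). Under this condition, only motion carried by a conserved momentum survives (Theorem 2). At zero momentum, every solution of infinite length has one of the two rates above (Theorem 3). The exponents do not depend on the damping gain or the triggering parameters, and no rigidity or nondegeneracy of the formation is assumed.

The closest results we know are qualitative. Steady motions of a generic partially damped three-bar linkage are relative equilibria [10], and internal friction drives an elastic satellite that neither escapes nor collides to synchronous rotation [11]. We are not aware of an earlier generic stopping theorem for these networks, or of sharp rates, even with continuous communication.

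Several tools are borrowed. We use the locked/shape decomposition of [12], the Łojasiewicz method for damped systems [13], and a jet transversality argument of the kind used for generic observability [14]. Slow–fast alternatives were established for other dissipative equations in [15].

Section II describes the closed loop. Section III contains the results and their proofs, and Section IV works out an example.

## II. Background and problem formulation

### A. Graph theory

There are $s\ge2$ agents on a fixed, connected, undirected graph with neighbour sets $\mathcal N_i$. Its Laplacian, acting on $(\mathbb R^d)^s$, is $L$. Write $\mathbf 1\eta=(\eta,\dots,\eta)$, and let $P$ be the orthogonal projection onto
$$W=\Big\{w\in(\mathbb R^d)^s:\sum_iw_i=0\Big\}.$$
For stacked positions $q$ and velocities $v=\dot q$, we call $z=Pq$ the *formation* and set $w=Pv=\dot z$.

### B. Agent dynamics

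With gravity compensated, the closed loop of [1] with common gains is
$$M_i(q_i)\dot v_i+\Gamma_i(q_i,v_i)=-\nabla_{q_i}U+u_i,\qquad u=-\beta L\hat v. \tag{1}$$
Here $\beta>0$, and $\hat v_i$ is the last velocity broadcast by agent $i$. We use the standard Coriolis term, which has the skew-symmetry property assumed in [1]:
$$\Gamma_i(x,\eta)=(DM_i(x)[\eta])\eta-\tfrac12\nabla_x(\eta\cdot M_i(x)\eta).$$
Fix $0\le d_0<d$ and put $S=\mathbb R^{d_0}\times\{0\}\subset\mathbb R^d$. We assume throughout:

**(P)** Each $M_i$ is smooth, symmetric positive definite, $2\pi$-periodic in every coordinate, and independent of the first $d_0$ (*cyclic*) coordinates.

**(V)** $U$ depends only on $z$, is real analytic on an open subset of $W$, and has compact sublevel sets there.

Periodicity is natural for revolute joints. We denote by $\mathcal M_S$ the Baire space of tuples satisfying (P), with the $C^\infty$ topology, and write $M=\operatorname{diag}(M_i)$.

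Assumption (V) holds for *distance potentials* $\sum V_{ij}(|q_i-q_j|)$, summed over the edges, if each $V_{ij}$ is analytic on $(0,\infty)$ and tends to $+\infty$ at both ends. An example that also meets the requirements of [1] is $V_{ij}(x)=x+d_{ij}^2/x$. Assumption (V) also holds for *displacement potentials* $\sum|q_i-q_j-\delta_{ij}|^2$.

The forces in (1) sum to zero. Hence, with $\Pi_S$ the orthogonal projection onto $S$, the momentum
$$p=\Pi_S\sum_iM_iv_i$$
is conserved. If there are no cyclic coordinates, then $p=0$.

### C. Problem formulation

Let $e=\hat v-v$ and $\Delta_i^2=\sum_{j\in\mathcal N_i}|\hat v_i-\hat v_j|^2$. Agent $i$ broadcasts at time zero, and then whenever needed to maintain
$$|e_i|\le\min\Big\{\frac{\sigma\Delta_i^2}{2|(L\hat v)_i|},\ \kappa\Delta_i\Big\}+\epsilon(t),\qquad \epsilon(t)=\epsilon_0\exp(-\lambda t). \tag{2}$$
Here $0<\sigma<1$, $\kappa,\lambda>0$ and $\epsilon_0\ge0$. A quotient with zero denominator is read as $+\infty$.

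**Remark 1.** The quotient is the threshold of [1]. The cap $\kappa$ may be arbitrarily large. It acts only when $|(L\hat v)_i|<\sigma\Delta_i/(2\kappa)$, that is, near states where the quotient is undefined. The optional offset $\epsilon$ is the device of [16] for excluding Zeno behaviour.

A *solution* is an absolutely continuous $(q,v)$ on $[0,\infty)$, together with a measurable $\hat v$, satisfying (1) and (2) almost everywhere. Continuous communication, $\hat v=v$, is included. Our goal is to find the long-time behaviour of $v$ for every solution.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. Differential relations hold almost everywhere, and decay rates refer to large $t$.

## III. Controller analysis

We first record the dissipation provided by the trigger.

**Lemma 1.** There is $b>0$, independent of $\epsilon_0$, such that $E=\frac12v\cdot Mv+U+b\epsilon^2$ satisfies
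$$-\dot E\asymp|w|^2+\epsilon^2,\qquad |u|\le C(|w|+\epsilon). \tag{3}$$
Along every solution, $(z,v)$ stays in a compact subset of the state space and $w\to0$. If $\epsilon_0>0$, every execution is global and free of Zeno behaviour.

*Proof:* Put $\Delta^2=\sum_i\Delta_i^2=2\hat v\cdot L\hat v\asymp|P\hat v|^2$. The first threshold in (2) gives
$$w\cdot u=-\beta(\hat v-e)\cdot L\hat v\le-\tfrac\beta2(1-\sigma)\Delta^2+C\epsilon\Delta .$$
Since $|u|\le C\Delta$, this implies $\Delta\le C(|w|+\epsilon)$. The cap gives $|w|\le|P\hat v|+|e|\le C(\Delta+\epsilon)$. As $\dot E=w\cdot u-2\lambda b\epsilon^2$, we obtain (3) for large $b$.

Compactness follows from (V), so $\dot v$ is bounded. Then $w$ is Lipschitz and square integrable, and hence tends to zero. The same bounds hold on any interval of existence. Consecutive broadcasts of one agent before time $t$ are therefore at least $\epsilon(t)/C$ apart. ∎

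Next we separate the common motion from the internal motion. Define
$$A=\sum_iM_i,\qquad \eta=A^{-1}\sum_iM_iv_i,\qquad r^2=\eta\cdot A\eta,$$
$$y=v-\mathbf 1\eta,\qquad \xi=My\in W,\qquad K=\tfrac12y\cdot\xi .$$
Then $\frac12v\cdot Mv=\frac12r^2+K$. Since $Py=w$ and $y\cdot My=w\cdot\xi$, we have $|y|\asymp|w|\asymp|\xi|$.

A rigidly locked formation would have acceleration $G$ and would need the *tidal force* $T\in W$ to hold it together, where
$$G(q,\eta)=-A^{-1}\sum_i\Gamma_i(q_i,\eta),\qquad T_i(q,\eta)=M_iG+\Gamma_i(q_i,\eta).$$
Both are quadratic in $\eta$. The locked motion is generated by the vector field
$$X=\sum_i\eta\cdot\partial_{q_i}+G\cdot\partial_\eta .$$
We have $X(r^2)=0$, because $\eta\cdot\Gamma_i=\frac12\eta\cdot DM_i[\eta]\eta$.

Insert $M_i\dot v_i=M_i\dot\eta+\dot\xi_i-\dot M_iy_i$ in (1). Summing over $i$ and substituting back gives
$$\dot q=\mathbf 1\eta+y,\qquad \dot\eta=G+O(|v||y|), \tag{4}$$
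$$\dot\xi=-\nabla U-T+u+O(|v||y|). \tag{5}$$
Using $X(r^2)=0$ and $K=\frac12\xi\cdot M^{-1}\xi$, we deduce
$$|\dot r|\le C(r|y|+|y|^2), \tag{6}$$
$$\tfrac{d}{dt}(K+b\epsilon^2)=\dot E-w\cdot(\nabla U+T)+O(|v||y|^2). \tag{7}$$

Constant inertia gives $T=0$ and no braking. The following condition says instead that the tide varies in every direction of $W$.

**(R)** For all $q$ and all $\eta\notin S$, the vectors $X^kT(q,\eta)$, $k\ge1$, span $W$.

It involves neither the graph, the potential nor the gains.

**Theorem 1.** Condition (R) holds on a residual subset of $\mathcal M_S$. If $S=\{0\}$, it holds on an open dense subset.

*Proof:* Let $\mathcal Y$ be the manifold of triples $(q\bmod2\pi,\eta,\omega)$, with unit vectors $\eta\notin S$ and $\omega\in W$. Its dimension is $2sd-2$. Put $m=2sd$ and
$$\Psi_M=(\omega\cdot X^kT)_{k=1}^m:\mathcal Y\to\mathbb R^m .$$
Each $X^kT$ is homogeneous in $\eta$, so (R) holds if $\Psi_M$ has no zero.

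We claim that at each point of $\mathcal Y$ the derivative of $\Psi_M$ with respect to $M$ is onto. Put $\bar\omega=A^{-1}\sum_jM_j\omega_j$. Since $0\ne\omega\in W$, there is $i$ with $\omega_i\ne\bar\omega$. Choose $\ell\perp S$ with $\ell\cdot\eta=1$. Perturb $M_i$ near $q_i$ by
$$\frac{(\ell\cdot(x-q_i))^{k+1}}{(k+1)!}\,R,\qquad R=R^\top,$$
cut off in the non-cyclic coordinates and extended periodically.

The vector $X^jT$ involves derivatives of $M$ of order at most $j+1$, so it is unchanged for $j<k$. Derivatives of order $k+1$ enter $X^kT$ only when all $k$ differentiations act on the position argument of some $\Gamma_l$. The variation of $(\eta\cdot\partial_x)^k\Gamma_i$ is
$$g=\big(\mathrm{Id}-\tfrac12\ell\eta^\top\big)R\eta,$$
and that of $\omega\cdot X^kT$ is $(\omega_i-\bar\omega)\cdot g$. The matrix in parentheses has determinant $1/2$, and $R\eta$ is arbitrary. We can therefore make this variation equal to one. The perturbations for $k=1,\dots,m$ give an invertible triangular matrix, which proves the claim.

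Let $\mathcal K\subset\mathcal Y$ be compact. The set of $M$ for which $\Psi_M$ has no zero on $\mathcal K$ is open. To prove density, fix $M$. By compactness, there is a finite-dimensional affine family $M^a$, with $M^0=M$, such that $\partial_a\Psi_{M^a}$ is onto near $\{0\}\times\mathcal K$. There the zero set is a manifold of codimension $m>\dim\mathcal Y$, so its projection to the parameter space has measure zero. Thus arbitrarily small $a$ give no zero on $\mathcal K$.

Finally, $\mathcal Y$ is a countable union of compact sets, and it is compact when $S=\{0\}$. ∎

We can now identify the motion that survives. Let $A_S=\Pi_SA|_S$.

**Theorem 2.** Under (R), every solution satisfies
$$v_i(t)-A_S(q(t))^{-1}p\to0\qquad\text{for all }i.$$
In particular, $v\to0$ if and only if $p=0$.

*Proof:* By Lemma 1, $y$, $\xi$ and $u$ tend to zero. Let $t_n\to\infty$. Along a subsequence, the time shifts of $(q\bmod2\pi,z,\eta)$ by $t_n$ converge locally uniformly to some $(\bar q,\bar z,\bar\eta)$. Here $\bar z$ is constant, and by (4), $(\bar q,\bar\eta)$ is an integral curve of $X$.

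The integrated form of (5) gives $T(\bar q,\bar\eta)=-\nabla U(\bar z)$ at all times. Hence $X^kT=0$ on this curve for all $k\ge1$, and (R) forces $\bar\eta\in S$. Thus $\operatorname{dist}(\eta,S)\to0$, and the identity $\Pi_SA\eta=p$ gives the result. ∎

We turn to rates, using two facts of analytic geometry [17].

- *Gradient inequality.* Near a critical point $z^*$ of an analytic function $U$, one has $|U-U(z^*)|^\theta\le C|\nabla U|$ for some $\theta\in[1/2,1)$.
- *Curve selection.* Every point in the closure of a semianalytic set is the endpoint of a continuous curve whose other points lie in the set.

Suppose that $v\to0$. Integrating (5) over $[t,t+1]$ shows that $\nabla U\to0$. The limit set $\Omega$ of $z$ is therefore a compact connected set of critical points, on which $U=\lim E$. We normalise this value to zero. By compactness, one gradient inequality $|U|^\theta\le C|\nabla U|$ holds near all of $\Omega$. Set
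$$D^2=|\xi|^2+|\nabla U|^2+\epsilon^2 .$$
The next lemma does not need (R).

**Lemma 2.** If $v\to0$, one of the following holds.

- *Fast case:* $\int_0^\infty|v|\,dt<\infty$ and $|v|=o(t^{-1/2})$.
- *Slow case:* $r\ge ct^{-1/2}$, $D=o(r)$ and $E\sim r^2/2$.

*Proof:* For large $t$, (3), (5) and (7) give
$$\tfrac d{dt}(K+U+b\epsilon^2)\le-c(|y|^2+\epsilon^2)+Cr^4,$$
$$\tfrac d{dt}(\xi\cdot\nabla U)\le-\tfrac12|\nabla U|^2+C(|y|^2+\epsilon^2+r^4).$$
For small fixed $\delta>0$, the function $I=K+U+b\epsilon^2+\delta\,\xi\cdot\nabla U$ thus satisfies
$$\dot I\le-cD^2+Cr^4,\qquad |I|^\theta\le CD,\qquad I\to0. \tag{8}$$
From (5) we also have
$$\big|\tfrac d{dt}D^2\big|\le C(D^2+r^4). \tag{9}$$

Let $B=\Lambda r^{2/\theta}$. Where $|I|\ge B$, we have $r^2\le C\Lambda^{-\theta}D$. Fix $\Lambda$ so large that $r^2\le D$ and $\dot I\le-cD^2$ there. At such times, (6) gives $|\dot B|\le C\Lambda r^{2/\theta-2}D^2$. Since $\theta<1$ and $r\to0$, there is $t_0$ such that
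$$\dot I+|\dot B|\le-cD^2\quad\text{whenever }t\ge t_0\text{ and }|I|\ge B. \tag{10}$$

Hence $I+B$ is nonincreasing wherever it is negative. It tends to zero, so $I\ge-B$ for all $t\ge t_0$. Likewise, $I-B$ is nonincreasing wherever it is positive. So the inequality $I\le B$, once true, remains true. There are two cases.

*Case 1: $I\ge B$ for all $t\ge t_0$.* Then $\dot I\le-cD^2\le-cI^{2\theta}$, so $I=o(1/t)$. By (9) and $r^2\le D$,
$$D(t)^2\le C\int_t^\infty D^2\le CI(t).$$
While $I>0$ we have $-\frac d{dt}I^{1-\theta}\ge cD$, and $D$ vanishes once $I$ does. Thus $D$ is integrable.

Put $\bar r(t)=\sup_{t'\ge t}r(t')$. Integrating (6) backwards from infinity gives
$$\bar r(t)\le C\bar r(t)\int_t^\infty D+CI(t).$$
So $r\le CI\le CD$ for large $t$. This is the fast case.

*Case 2: $I(t_1)<B(t_1)$ for some $t_1\ge t_0$.* Then $r(t_1)>0$, and $|I|\le B$ for all $t\ge t_1$. While $r>0$, put $\Phi=I/r^2$ and $Q=D^2/r^2$. We have $|\Phi|\le\Lambda r^{2/\theta-2}$, which is as small as we wish if $t_0$ was chosen large. By (6) and (8),
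$$|\dot r|/r\le C(Q+r^2),\qquad \dot\Phi\le-cQ+Cr^2. \tag{11}$$
For large $C_1$, the function $\tilde r=r\exp(-C_1\Phi)\asymp r$ therefore satisfies $\dot{\tilde r}\ge-C\tilde r^3$. Hence $r$ never vanishes, and $r\ge ct^{-1/2}$.

Since $\Phi\to0$, (11) gives $\int_t^{t+1}Q\to0$. By (9) and (11),
$$\big|\tfrac d{dt}\log(1+Q)\big|\le C(Q+r^2).$$
It follows that $Q\to0$. Finally, $E=\frac12r^2+I-\delta\,\xi\cdot\nabla U\sim\frac12r^2$. ∎

Let $H(z)$ be the Hessian of $U$ on $W$, and let $\mu(z)$ be the smallest modulus of its eigenvalues. A critical point is *degenerate* if $\mu=0$ there.

**Lemma 3.** Near a degenerate critical point $z^*$, one has $\mu^2\le C|\nabla U|$.

*Proof:* Otherwise there are $z_n\to z^*$ with $|\nabla U(z_n)|<\mu_n^2/n$, where $0<\mu_n=\mu(z_n)\to0$. Let $C_0>0$ be a Lipschitz constant of $H$ near $z^*$.

On the closed ball of radius $\mu_n/(2C_0)$ about $z_n$, the matrix $H$ is invertible, and the map $z\mapsto z-H(z_n)^{-1}\nabla U(z)$ has Lipschitz constant at most $1/2$. This map moves the centre by less than $\mu_n/n$, so it has a fixed point for large $n$.

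Thus nondegenerate critical points accumulate at $z^*$. They form a discrete semianalytic set that does not contain $z^*$, contradicting curve selection. ∎

We now state the main result.

**Theorem 3.** Assume (R). Every solution with $p=0$ satisfies exactly one of the following.

1. The path has finite length, $q$ converges to an equilibrium, and $|v|=o(t^{-1/2})$.
2. The formation converges to a nondegenerate critical point, and $|v_i|\asymp t^{-1/4}$ for all $i$.
3. Every limit formation is a degenerate critical point, and $|v_i|\asymp t^{-1/2}$ for all $i$.

In cases 2 and 3, $|v_i-v_j|=o(|v_i|)$ for all $i,j$.

*Proof:* By Theorem 2, Lemma 2 applies. Its fast case is case 1, so assume the slow case. Then $v_i=\eta+o(r)$, and it suffices to estimate $r$.

Since $\Omega$ is connected, it is either a single nondegenerate critical point or a set of degenerate ones. Put $\nu=3$ in the first situation and $\nu=2$ in the second.

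*Step 1: dissipation over one unit of distance.* We claim that for large $t$,
$$r(t)\int_t^{t+1/r(t)}(|y|^2+\epsilon^2)\,dt'\ge c\,r(t)^{2\nu}. \tag{12}$$
If not, there are $t_n\to\infty$ such that, with $\rho_n=r(t_n)$ and $\tau=\rho_n(t-t_n)\in[0,1]$,
$$\int_0^1(|y|^2+\epsilon^2)\,d\tau=o(\rho_n^{2\nu}). \tag{13}$$
Since $E\sim r^2/2$ is nonincreasing, we have $r=O(\rho_n)$ and $|y|=o(\rho_n)$ uniformly on these windows. With $\eta_n=\eta/\rho_n$, equation (4) becomes
$$dq/d\tau=\mathbf 1\eta_n+o(1),\qquad d\eta_n/d\tau=G(q,\eta_n)+o(1).$$
Along a subsequence, $(q\bmod2\pi,\eta_n)$ converges uniformly to an integral curve $(\bar q,\bar\eta)$ of $X$. It satisfies $\bar\eta\cdot A\bar\eta=1$ and $\Pi_SA\bar\eta=0$, so $\bar\eta\notin S$.

Equation (5) now reads
$$\rho_n\,d\xi/d\tau=-\nabla U(z)-\rho_n^2T(q,\eta_n)+O(|y|+\epsilon).$$
Test it against $\chi\in C_c^\infty(0,1)$. Since $\xi=o(\rho_n)$ and $\nu\ge2$, (13) gives
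$$\rho_n^{-2}\int\chi\,\nabla U(z)\,d\tau\to-\int\chi\,T(\bar q,\bar\eta)\,d\tau. \tag{14}$$

Fix a test function $\chi_0\ge0$ of integral one, and set $z_n=\int\chi_0z\,d\tau$. Since $dz/d\tau=w/\rho_n$, (13) yields $|z-z_n|=o(\rho_n^{\nu-1})$ uniformly. Therefore
$$\nabla U(z)=\nabla U(z_n)+H(z_n)(z-z_n)+o(\rho_n^2). \tag{15}$$
Integrating against $\chi_0$ and using (14), we find $\nabla U(z_n)=O(\rho_n^2)$.

Choose unit vectors $\omega_n\in W$ with $|H(z_n)\omega_n|=\mu(z_n)$. Pass to a subsequence along which $\omega_n\to\omega$ and $z_n$ tends to a point of $\Omega$. If $\nu=2$, Lemma 3 gives $\mu(z_n)=O(\rho_n)$. If $\nu=3$, we use only $\mu(z_n)=O(1)$. In both cases, (15) gives
$$\omega_n\cdot\nabla U(z)=\omega_n\cdot\nabla U(z_n)+o(\rho_n^2).$$
By (14), $\int\chi\,\omega\cdot T(\bar q,\bar\eta)\,d\tau=0$ whenever $\int\chi=0$. So $\omega\cdot T$ is constant along the curve, and $\omega\cdot X^kT=0$ for all $k\ge1$. This contradicts (R) and proves (12).

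*Step 2: upper bounds.* Write $t^+=t+1/r(t)$. By (3) and (12),
$$E(t)-E(t^+)\ge cE(t)^\nu(t^+-t).$$
Convexity of $x\mapsto x^{1-\nu}$ then gives
$$E(t^+)^{1-\nu}-E(t)^{1-\nu}\ge c(t^+-t).$$
The iterates of $t\mapsto t^+$ tend to infinity because $r$ is bounded, and $t^+-t=O(t^{1/2})$ by Lemma 2. Summing, and using the monotonicity of $E$ between iterates, we obtain $E^{1-\nu}\ge ct$.

Hence $r\le Ct^{-1/2}$ if $\nu=2$, and $r\le Ct^{-1/4}$ if $\nu=3$. Together with Lemma 2, this settles case 3.

*Step 3: the lower bound when $\nu=3$.* Let $H_*$ be the Hessian at the limit formation, and put $F=\nabla U+T\in W$. By (4) and (5),
$$\dot\xi=-F+u+o(|y|),\qquad \dot F=H_*w+XT+o(|y|), \tag{16}$$
where $XT=O(r^3)$. When we add $\frac12F\cdot H_*^{-1}F$ to the function in (7), the terms $w\cdot F$ cancel:
$$\tfrac d{dt}\big(K+b\epsilon^2+\tfrac12F\cdot H_*^{-1}F\big)\le-c(|y|^2+\epsilon^2)+o(|F|^2)+C|F|r^3 .$$
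Moreover,
$$\tfrac d{dt}(\xi\cdot F)\le-\tfrac12|F|^2+C(|y|^2+\epsilon^2+r^6).$$
For small $\delta>0$, the function $J=K+b\epsilon^2+\frac12F\cdot H_*^{-1}F+\delta\,\xi\cdot F$ thus satisfies, for large $t$,
$$\dot J\le-c(|y|^2+\epsilon^2)+Cr^6 .$$
Also $J=o(r^2)$, because $D=o(r)$. No sign condition on $H_*$ is needed.

For large $C_2$, (3) shows that $Z=E-C_2J\sim r^2/2$ obeys $\dot Z\ge-Cr^6\ge-CZ^3$. Hence $Z\ge ct^{-1/2}$, and so $r\ge ct^{-1/4}$. ∎

We next show that the power laws do occur, and identify them for the usual potentials.

**Corollary 1.** Assume (R), and consider solutions with $p=0$.

(a) Let $q^0$ minimise $U$, and let $\eta^0\ne0$ be sufficiently small, with $\Pi_SA(q^0)\eta^0=0$. If $\epsilon_0$ is sufficiently small, every solution starting sufficiently near $(q^0,\mathbf 1\eta^0)$ has infinite length.

(b) For distance potentials with $d\ge2$, every solution of infinite length has $|v_i|\asymp t^{-1/2}$.

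(c) For distance potentials with $d=1$ and all $V_{ij}''>0$, and for displacement potentials in any dimension, every solution of infinite length has $|v_i|\asymp t^{-1/4}$.

*Proof:* (a) Normalise $\min U=0$. On a small sublevel set of $U$, a single gradient inequality holds, so all critical points in that set have value zero. If $E(0)$ is small, then $z$ stays in that set, and $v$ and $\epsilon$ stay small.

The constants in (8)–(11) depend only on a bound for $E$ and on the gradient inequality. The proof of Lemma 2 therefore applies with $t_0=0$. At $(q^0,\mathbf 1\eta^0)$ we have $I=b\epsilon_0^2<B$ for small $\epsilon_0$. This condition is open, and it leads to the slow case.

(b) $U$ is invariant under simultaneous rotations of the agents, and $z\ne0$ on its domain. So no critical point is isolated, and all are degenerate.

(c) The Hessian is a Laplacian with positive weights, and is therefore positive definite on $W$. ∎

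**Remark 2.** Theorem 1 lets the agents have different inertia matrices, but its perturbations are local. For identical agents, the same proof gives a residual set of common inertia matrices for which (R) holds wherever the agents' non-cyclic positions are pairwise distinct modulo $2\pi$. Theorems 2 and 3 use (R) only at limit formations. They therefore hold for every solution whose limit formations all have this property.

## IV. Example

Consider two agents on a line, with $M_1=1+a\cos q_1$, $0<|a|<1$, and $M_2=1$. Use a distance potential with $V_{12}''>0$, and let $k$ be the value of $V_{12}''$ at its minimum. Write $x=q_1$ and $f(x)=1/A=(2+a\cos x)^{-1}$. Then
$$T=\tfrac12r^2f'(x)\,(-1,1),\qquad XT=\tfrac12r^2\eta f''(x)\,(-1,1).$$
Along a locked motion with $\eta\neq0$, the speed $r$ is constant and $\dot x\ne0$. Since $f'$ is analytic and nonconstant, (R) holds for every such $a$. Thus an arbitrarily small ripple in one agent's inertia brings the pair to rest.

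With continuous communication and $\epsilon_0=0$, every solution of infinite length satisfies
$$r(t)\sim\Big(\frac{k^2}{\beta\gamma t}\Big)^{1/4},\qquad \gamma=\frac{\int_0^{2\pi}f^{1/2}(f'')^2\,dx}{\int_0^{2\pi}f^{-1/2}\,dx}. \tag{17}$$

To prove this, note that $u=-2\beta w$, $H_*=2k$ and $\xi=2\bar mw$, where $\bar m=M_1/A$. Put $w^*=-XT/(2k)$. This vector is $O(r^3)$, and its time derivative is $O(r^4)$. Set $\tilde w=w-w^*$, $\tilde\xi=2\bar m\tilde w$ and $\tilde F=F+2\beta w^*$. By (16),
$$\dot{\tilde\xi}=-\tilde F-2\beta\tilde w+o(|\tilde w|+r^3),\qquad \dot{\tilde F}=2k\tilde w+o(|\tilde w|+r^3).$$
For small $\delta>0$, the form
$$\tilde J=\frac{|\tilde\xi|^2}{4\bar m}+\frac{|\tilde F|^2}{4k}+\delta\,\tilde\xi\cdot\tilde F$$
is positive definite and satisfies $\dot{\tilde J}\le-c\tilde J+o(r^6)$. By (6) and Lemma 2, $\dot r/r=o(r)$. Hence $\tilde J=o(r^6)$, and $w=w^*+o(r^3)$.

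From $\dot E=-2\beta|w|^2$ and $2E\sim r^2$, we now get
$$\tfrac d{dt}(2E)^{-2}=\frac{\beta}{k^2}\,f\,(f'')^2+o(1).$$
For large $t$, the variable $x$ is monotone with $|\dot x|\sim rf^{1/2}$. It crosses one period in time $o(t)$, during which $r$ changes by a factor $1+o(1)$. The time average of $f(f'')^2$ therefore tends to $\gamma$, which proves (17).

For small $a$, one finds $\gamma=a^2/64+O(a^4)$. The asymptotic speed does not depend on the initial speed, and a larger alignment gain brakes the pair harder.

## V. Conclusions

For generic periodic inertia and analytic confining potentials, the flocking law (1) with the capped trigger (2) sustains only the motion carried by a conserved momentum. At zero momentum, a solution of infinite length slows like $t^{-1/2}$ or $t^{-1/4}$, and so its path length grows like $t^{1/2}$ or $t^{3/4}$. No choice of the damping gain or the triggering parameters changes these exponents.

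We have not treated the uncapped threshold or non-analytic potentials, such as the cut-off potential simulated in [1]. It also remains to decide whether the initial states with finite path length form a null set.
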